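\documentclass[letterpaper,11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of the Threshold Rule\\ for Algorithmic Recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithmic recourse lets a bank or employer make acceptance conditional on steps that the applicant must complete. Who receives such an offer, and who gains from it? Olckers and Walsh answer these questions in a screening model with two types. They assume that no feasible requirement makes the unprofitable type break even or deters him entirely, and that no offer beats acceptance for an applicant known to be profitable. Recourse is then offered on an interval of beliefs around the no-recourse cutoff. It helps applicants in the lower part of the interval and harms those in the upper part. We give a shorter proof under the same assumptions. For the decision-maker, each offer is equivalent to a free and unproductive pass--fail test, and the threshold rule follows from one chain of inequalities between pass rates. The proof also gives formulas for both cutoffs.
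\end{abstract}

\section{Introduction}

A lender looking at a doubtful application has more options than yes and no. It can promise approval once the applicant has paid down a debt. For someone who would have been turned away, the promise is an opportunity. For someone who would have been approved, it is a burden. Which applicants will a self-interested lender place in each position?

\citet{ow} study a principal who can accept an applicant, reject him, or offer recourse with a requirement of her choosing. They make two assumptions. No feasible requirement offsets the loss from an unprofitable applicant or deters him entirely, and no offer beats acceptance when the applicant is known to be profitable. Their main result is that recourse then harms some applicants. The principal offers it on an interval of beliefs that extends to both sides of the cutoff she would otherwise use (their Proposition~2). Within that interval, applicants below the old cutoff gain and the others lose (their Proposition~4).

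We give a shorter proof of this result, with the same assumptions, tie-breaking rule, and strict inequalities. The idea is to absorb the productivity of recourse into the pass rates of a fictitious test. An offer secures a share $g$ of the gain from accepting a profitable applicant and incurs a share $\ell$ of the loss from accepting an unprofitable one. The assumptions give
\[
0<\ell<g\le 1.
\]
After a change of units, rejection, acceptance, and the offer pay $0$, $1-y$, and $g-\ell y$, where $y$ is the ratio of expected loss to expected gain. The offer strictly beats acceptance when $y>(1-g)/(1-\ell)$ and weakly beats rejection when $y\le g/\ell$. The first bound is below one and the second is above one. Taking the extreme bounds over all requirements gives the threshold rule.

The original proof first optimizes over the requirement and then studies the resulting value function. It shows that this function is continuous, convex, and, by a uniform bound on slopes, strictly increasing. It signs the payoff comparisons at three beliefs. It then obtains one cutoff from the intermediate value theorem and the other from a sublevel set of a convex function. We solve for the belief first and optimize afterwards, so the value function never appears. The three sign comparisons survive as the three inequalities displayed above. The only theorem needed to find the cutoffs is that a continuous function on a compact interval attains its extrema, which the original proof also uses. The final step, from the threshold rule to welfare, is a condensed form of theirs.

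Two further results come from the same representation. Under the first assumption, the optimal requirement weakly falls as the belief improves. This replaces the original proof's appeal to the measurable maximum theorem. Under both assumptions, and with an interior upper cutoff, the comparative statics of the recourse region can be read from the cutoff formulas.

\paragraph{Related literature} The model and the main result are due to \citet{ow}, and their proof is the only earlier one we know. They also characterize when rejection disappears and how productivity affects the requirement. We do not revisit those two results. Algorithmic recourse as a computational problem was formulated by \citet{ustun}.

Our calculation has a classical counterpart in medical decision making. \citet{pk} compare withholding treatment, testing, and treating, and find two threshold probabilities for a given test by solving linear indifference equations. \citet{yao} derives similar thresholds for accepting, deferring, and rejecting. We borrow this calculation. What we add is the observation that productive recourse reduces to a family of such tests, so that the cutoffs are extrema of the single-test thresholds.

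Two-threshold rules also arise in sequential analysis, where they follow from the convexity of the sets of beliefs at which stopping is optimal \citep{ww,abg}. The original treatment of the upper cutoff is in that tradition. Our proof that the requirement is monotone is the standard exchange argument of monotone comparative statics \citep{topkis}.

\section{Model}

We restate the model of \citet{ow} in their notation.

\paragraph{Players and actions} An applicant has type $\theta=H$ (profitable) or $\theta=L$ (unprofitable). The principal chooses acceptance $A$, rejection $R$, or an offer of recourse $(O,r)$. The requirement $r$ lies in $\mathcal R=[\underline r,\bar r]$, with $0<\underline r\le\bar r$. An applicant who receives an offer is accepted if he completes it and rejected if he withdraws.

\paragraph{Information} The applicant knows his type. The principal sees only a score, from which she forms the posterior probability $p$ that the type is $H$. Scores have the strict monotone likelihood-ratio property, so a higher score means a higher posterior. Her expected payoff depends on the score only through $p$, and we solve her problem for every $p\in[0,1]$.

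\paragraph{Payoffs} The applicant values acceptance at $v>0$ and rejection at zero. Completing requirement $r$ costs him $K_\theta(r)+\varepsilon$. Each $K_\theta$ is nonnegative, differentiable, and strictly increasing, and $K_H\le K_L$ on $\mathcal R$.\footnote{The original model also takes $K_\theta$ to be convex. We do not use this.} The shock $\varepsilon$ is uniform on $[0,\bar\varepsilon]$, with $\bar\varepsilon>0$, and is independent of the type and the score. He completes when the cost is at most $v$, which has probability
\[
q_\theta(r)=\min\left\{\max\left\{\frac{v-K_\theta(r)}{\bar\varepsilon},0\right\},1\right\}.
\]
Thus $q_H$ and $q_L$ are continuous and nonincreasing, $q_L\le q_H$, and $q_\theta(r)>0$ exactly when $K_\theta(r)<v$.

The principal gains $a_H>0$ by accepting type $H$ and loses $a_L>0$ by accepting type $L$. A completed requirement adds $\delta r$ to her payoff, where $\delta>0$. Rejection and withdrawal pay her zero. Her expected payoffs are
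\begin{align*}
U^R&=0,\\
U^A(p)&=pa_H-(1-p)a_L,\\
U^O(p,r)&=p\,q_H(r)(a_H+\delta r)-(1-p)\,q_L(r)(a_L-\delta r).
\end{align*}
Ties go first to acceptance, then to recourse, and last to rejection.

\paragraph{Timing} The principal commits to a rule $\varphi$ that assigns an action to each posterior. The type and score are drawn and the rule is applied. An applicant with an offer then learns $\varepsilon$ and decides whether to complete it. No constraint links different posteriors, so the optimal rule $\varphi^*$ takes the best action at each one.

\section{Optimal decision rule}

Without recourse, the principal accepts exactly when $p$ is at least
\[
p^A\equiv\frac{a_L}{a_H+a_L}.
\]
How does recourse change this rule? We use the two assumptions of \citet{ow}.

\begin{assumption}[Limited feasible recourse]\label{a:limited}
$\delta\bar r<a_L$ and $K_L(\bar r)<v$.
\end{assumption}

\begin{assumption}[Acceptance dominance at the top]\label{a:top}
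$q_H(r)(a_H+\delta r)\le a_H$ for all $r\in\mathcal R$.
\end{assumption}

Define the share of the gain and the share of the loss that an offer retains:
\begin{equation}\label{e:shares}
g(r)\equiv q_H(r)\left(1+\frac{\delta r}{a_H}\right),
\qquad
\ell(r)\equiv q_L(r)\left(1-\frac{\delta r}{a_L}\right).
\end{equation}
Then $U^O(p,r)=pa_H\,g(r)-(1-p)a_L\,\ell(r)$. This is what the principal would earn from a free test that type $H$ passes with probability $g(r)$ and type $L$ with probability $\ell(r)$, if she accepted those who passed. The cutoffs depend on the strongest evidence such a test can provide. Let
\begin{equation}\label{e:ratios}
m\equiv\min_{r\in\mathcal R}\frac{1-g(r)}{1-\ell(r)},
\qquad
M\equiv\max_{r\in\mathcal R}\frac{g(r)}{\ell(r)},
\qquad
P(y)\equiv\frac{a_L}{a_L+a_Hy}.
\end{equation}
Here $m$ is the smallest likelihood ratio of a failure and $M$ is the largest likelihood ratio of a pass. The function $P$ is a decreasing bijection from $[0,\infty)$ onto $(0,1]$, with $P(1)=p^A$.

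\begin{proposition}[Threshold rule]\label{p:threshold}
Under Assumptions~\ref{a:limited} and~\ref{a:top}, the cutoffs $\underline p\equiv P(M)$ and $\bar p\equiv P(m)$ are well defined and satisfy $0<\underline p<p^A<\bar p\le1$. The optimal rule, with ties broken as above, is
\[
\varphi^*(p)=
\begin{cases}
R, & 0\le p<\underline p,\\
(O,r^*(p)), & \underline p\le p<\bar p,\\
A, & \bar p\le p\le1,
\end{cases}
\]
where $r^*(p)$ maximizes $U^O(p,\cdot)$ on $\mathcal R$. Moreover, $\bar p<1$ exactly when the inequality in Assumption~\ref{a:top} is strict for every $r$.
\end{proposition}

In the language of the fictitious tests, the principal rejects when even the most convincing pass would leave her belief below $p^A$. She accepts when even the most damaging failure would leave it at or above $p^A$. Every test is informative, so neither statement holds at $p^A$ itself.

The shares also tell us how the requirement varies with the posterior. A stricter requirement lowers the loss share, and this matters more when the applicant is likely to be unprofitable.

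\begin{proposition}[Monotone requirement]\label{p:monotone}
Under Assumption~\ref{a:limited}, every selection $r^*(p)$ of maximizers of $U^O(p,\cdot)$ is nonincreasing on $(0,1]$.
\end{proposition}

Monotone functions are Borel measurable, so the rule in Proposition~\ref{p:threshold} is measurable however the maximizers are chosen. \citet{ow} find a falling requirement in their linear example and caution that the general model needs further assumptions to deliver one. Proposition~\ref{p:monotone} shows that their first assumption is enough.

\section{The incidence of recourse}

Who gains when the principal can make offers? Without recourse, the applicant's expected payoff is $W^0(p)=0$ for $p<p^A$ and $W^0(p)=v$ for $p\ge p^A$. An offer with requirement $r$ is worth
\[
B_\theta(r)\equiv\mathbb E\big[\max\{v-K_\theta(r)-\varepsilon,0\}\big]
\]
to type $\theta$. Let $W^1(p)$ be the applicant's expected payoff under $\varphi^*$. It equals $0$ after rejection, $v$ after acceptance, and $pB_H(r^*(p))+(1-p)B_L(r^*(p))$ after an offer.

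\begin{proposition}[Redistribution]\label{p:welfare}
Under Assumptions~\ref{a:limited} and~\ref{a:top},
\[
\begin{aligned}
W^1(p)&>W^0(p)=0 &&\text{if }\underline p\le p<p^A,\\
W^1(p)&<W^0(p)=v &&\text{if }p^A\le p<\bar p,\\
W^1(p)&=W^0(p) &&\text{otherwise.}
\end{aligned}
\]
\end{proposition}

An offer is better for the applicant than rejection and worse than acceptance, so its effect depends only on which of the two it replaces. By Proposition~\ref{p:threshold}, it replaces each on an interval of positive length. Propositions~\ref{p:threshold} and~\ref{p:welfare} together contain the main result of \citet{ow}.

\section{A linear-cost example}

To illustrate the formulas, take the calibration of \citet{ow}: $K_H(r)=r$, $K_L(r)=1.2r$, $a_H=1$, $a_L=1.5$, $v=5$, $\delta=0.15$, $\bar\varepsilon=10$, and $\mathcal R=[0.5,2.8]$. Both assumptions hold, $p^A=0.6$, and
\[
g(r)=\frac{(5-r)(1+0.15r)}{10},
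\qquad
\ell(r)=\frac{(5-1.2r)(1-0.1r)}{10}.
\]
The ratio $g/\ell$ is increasing on $\mathcal R$, so $M=g(2.8)/\ell(2.8)\approx2.646$. The derivative of $(1-g)/(1-\ell)$ has the sign of $0.285r^2+2.7r-7.25$, so the minimum is at $r\approx2.182$ and $m\approx0.769$. Hence
\[
\underline p=\frac{1.5}{1.5+M}\approx0.362,
\qquad
\bar p=\frac{1.5}{1.5+m}\approx0.661.
\]
These are the values they report. We obtain them without computing the schedule $r^*(p)$.

\section{Conclusion}

Under the two assumptions of \citet{ow}, the principal values a recourse offer as she would value a free, informative test. Such a test is worth using on both sides of the belief at which she is indifferent between accepting and rejecting. For the applicant, however, recourse is costly. It therefore helps him where it replaces rejection and harms him where it replaces acceptance.

\begin{thebibliography}{9}

\bibitem[Arrow, Blackwell, and Girshick(1949)]{abg}
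Arrow, K.~J., D.~Blackwell, and M.~A. Girshick. 1949. ``Bayes and Minimax Solutions of Sequential Decision Problems.'' \emph{Econometrica} 17: 213--244.

\bibitem[Olckers and Walsh(2026)]{ow}
Olckers, M., and T.~Walsh. 2026. ``Incentives to Offer Algorithmic Recourse.'' arXiv:2301.12884, version of September 2026. First posted January 2023.

\bibitem[Pauker and Kassirer(1980)]{pk}
Pauker, S.~G., and J.~P. Kassirer. 1980. ``The Threshold Approach to Clinical Decision Making.'' \emph{New England Journal of Medicine} 302: 1109--1117.

\bibitem[Topkis(1978)]{topkis}
Topkis, D.~M. 1978. ``Minimizing a Submodular Function on a Lattice.'' \emph{Operations Research} 26: 305--321.

\bibitem[Ustun, Spangher, and Liu(2019)]{ustun}
Ustun, B., A.~Spangher, and Y.~Liu. 2019. ``Actionable Recourse in Linear Classification.'' In \emph{Proceedings of the Conference on Fairness, Accountability, and Transparency}, 10--19.

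\bibitem[Wald and Wolfowitz(1948)]{ww}
Wald, A., and J.~Wolfowitz. 1948. ``Optimum Character of the Sequential Probability Ratio Test.'' \emph{Annals of Mathematical Statistics} 19: 326--339.

\bibitem[Yao(2010)]{yao}
Yao, Y. 2010. ``Three-Way Decisions with Probabilistic Rough Sets.'' \emph{Information Sciences} 180: 341--353.

\end{thebibliography}

\appendix

\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{p:threshold}]
For every $r\in\mathcal R$, Assumption~\ref{a:limited} gives $q_L(r)>0$ and $0<\delta r<a_L$, and Assumption~\ref{a:top} says that $g(r)\le1$. By \eqref{e:shares},
\begin{equation}\label{e:chain}
0<\ell(r)<q_L(r)\le q_H(r)<g(r)\le1.
\end{equation}
The two ratios in \eqref{e:ratios} are therefore continuous on $\mathcal R$, their extrema are attained, and $0\le m<1<M<\infty$. Applying $P$ gives $0<\underline p<p^A<\bar p\le1$. Also, $\bar p<1$ exactly when $m>0$, that is, when $g(r)<1$ for every $r$.

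At $p=0$, acceptance pays $-a_L<0$ and an offer pays $-a_L\ell(r)<0$, so the principal rejects. For $p>0$, put $y=(1-p)a_L/(pa_H)$, so that $p=P(y)$. Divided by $pa_H$, the payoffs from rejection, acceptance, and requirement $r$ are
\begin{equation}\label{e:lines}
0,\qquad 1-y,\qquad g(r)-\ell(r)y.
\end{equation}
Acceptance wins all ties and rejection loses all ties. Hence
\begin{align*}
\varphi^*(p)=A
&\iff 1-y\ge0\text{ and }1-y\ge g(r)-\ell(r)y\text{ for all }r\\
&\iff y\le m\iff p\ge\bar p,\\[4pt]
\varphi^*(p)=R
&\iff 1-y<0\text{ and }g(r)-\ell(r)y<0\text{ for all }r\\
&\iff y>M\iff p<\underline p.
\end{align*}
At the remaining posteriors she offers recourse, with a requirement that maximizes the continuous function $U^O(p,\cdot)$ on $\mathcal R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:monotone}]
Let $r$ and $r'$ be optimal at $p$ and $p'$, where $0<p<p'$, and let $y>y'$ be the corresponding values in \eqref{e:lines}. Adding the inequalities
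\[
g(r)-\ell(r)y\ge g(r')-\ell(r')y,
\qquad
g(r')-\ell(r')y'\ge g(r)-\ell(r)y'
\]
gives $(y-y')[\ell(r')-\ell(r)]\ge0$. Under Assumption~\ref{a:limited}, both factors of $\ell$ in \eqref{e:shares} are positive. The first is nonincreasing and the second is strictly decreasing, so $\ell$ is strictly decreasing. Thus $r'\le r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:welfare}]
Since $0\le K_\theta(r)\le K_L(\bar r)<v$, the payoff $\max\{v-K_\theta(r)-\varepsilon,0\}$ is below $v$ almost surely and positive with positive probability. So $0<B_\theta(r)<v$ for both types and every $r$. By Proposition~\ref{p:threshold}, $W^1$ equals $0$ below $\underline p$, lies in $(0,v)$ on $[\underline p,\bar p)$, and equals $v$ from $\bar p$ on. The result follows because $W^0$ jumps from $0$ to $v$ at $p^A\in(\underline p,\bar p)$.
\end{proof}

\section{Additional results}

The cutoff formulas also yield Proposition~3 of \citet{ow}. Nothing above depends on this section.

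\begin{proposition}[Comparative statics]
Change one primitive at a time, and suppose that the conditions of the model, Assumptions~\ref{a:limited} and~\ref{a:top}, and $\bar p<1$ hold before and after the change.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\delta$ increases, $\underline p$ falls and $\bar p$ rises.
\item If $K_L$ weakly increases at every $r$, then $\underline p$ weakly falls and $\bar p$ weakly rises. Both changes are strict if the increase is strict at every $r$.
\item If $\bar\varepsilon$ increases, $\underline p$ stays fixed and $\bar p$ falls.
\item Both cutoffs rise with $a_L$ and fall with $a_H$.
\end{enumerate}
\end{proposition}

\begin{proof}
Substituting \eqref{e:shares} into \eqref{e:ratios} gives
\[
\frac{\underline p}{1-\underline p}
=\min_{r\in\mathcal R}\frac{q_L(r)(a_L-\delta r)}{q_H(r)(a_H+\delta r)},
\qquad
\frac{1-\bar p}{\bar p}
=\min_{r\in\mathcal R}\frac{a_H-q_H(r)(a_H+\delta r)}{a_L-q_L(r)(a_L-\delta r)}.
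\]
By \eqref{e:chain} and $\bar p<1$, all numerators and denominators are positive. Also $0<q_\theta(r)<1$, so $q_\theta(r)=(v-K_\theta(r))/\bar\varepsilon$. The minima are attained, so weak and strict comparisons that hold at every $r$ pass to them.

Raising $\delta$ or lowering $q_L$ lowers both fractions, which proves (a) and (b). Raising $a_L$ raises the first fraction and lowers the second, and raising $a_H$ does the reverse, which proves (d). Raising $\bar\varepsilon$ multiplies $g$ and $\ell$ by a common factor $\lambda\in(0,1)$. This leaves $M$ unchanged and raises $m$, because
\[
\frac{1-\lambda g}{1-\lambda\ell}-\frac{1-g}{1-\ell}
=\frac{(1-\lambda)(g-\ell)}{(1-\lambda\ell)(1-\ell)}>0.
\]
This proves (c).
\end{proof}

\end{document}
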